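\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\capa}{cap}

\title{A resonance law for the memory capacity of\\
linear time-delay reservoirs with long delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-delay reservoir computers lose memory when the clock cycle $T$
resonates with the delay $\tau$. So far, the size of this loss has been
obtained numerically. Here we prove an asymptotic law for the memory
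capacity of the linear delay-differential reservoir with a random mask and
readout noise. It holds in a long-delay regime in which
$\tau\le T=O(\tau)$, the virtual nodes resolve the slow modes, the noise is
not too strong, and the gain $\alpha$ is not too close to $1$. Within this
regime the law covers all ratios $T/\tau$. It shows that the normalized
capacity is maximal if and only if an explicit non-resonance condition
holds, and it gives the depth and shape of every resonance. At fixed gain
and noise, detuning the classical choice $T=\tau$ multiplies the capacity
asymptotically by $\arcosh(1/\alpha)/\log(1/\alpha)$. If the gain may
approach $1$, irrationality is no longer enough: almost every fixed ratio
$T/(\tau+1)$ loses nearly all of its memory along some sequence of
reservoirs, whereas the golden ratio is never resonant. The results carry
over to nonlinear nodes under sufficiently weak input.
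\end{abstract}

\section{Introduction}

Reservoir computing, which goes back to Jaeger \cite{Jaeger01} and Maass et
al.\ \cite{Maass}, processes a time series by feeding it into a fixed
dynamical system and training only a linear readout. A standard measure of
such a system is its memory capacity, the effective number of past inputs
that the readout can recover \cite{Jaeger02}. In the time-delay scheme of
Appeltant et al.\ \cite{Appeltant} the system is a single node with a
feedback loop. Its designer chooses the delay $\tau$ and the clock cycle
$T$ at which inputs arrive. The original choice was $T=\tau$, while Paquot
et al.\ \cite{Paquot} used slightly different values.

Stelzer, R\"ohm, L\"udge and Yanchuk \cite{Stelzer} observed that the
memory capacity has sharp gaps slightly above simple rational values of
$T/\tau$. For an approximating linear network they showed that the memory
is high if successive inputs leave nearly orthogonal traces, and they
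checked numerically that resonance destroys this orthogonality. They
concluded that non-resonant ratios give maximal memory, and they attributed
the displacement of the gaps to the response time of the node.

Further studies are surveyed in \cite{Huelser}. K\"oster, Yanchuk and
L\"udge \cite{KoesterEig} related simulated capacities to the moduli and
angles of the multipliers $e^{\lambda T}$, where $\lambda$ runs over the
characteristic roots. Matrix formulas for discretized delay reservoirs, to
be evaluated numerically, are given in \cite{Grigoryeva,KoesterMMF}.
Without noise, the capacity of a linear network is a controllability rank
and is generically maximal \cite{Gonon,Ballarin}, so a theory of the gaps
has to account for finite precision. A quantitative analysis of the
capacity of delay reservoirs is listed as open in \cite{Clabaut}. To our
knowledge, it has not been determined which ratios act as resonances, how
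deep and wide the gaps are, or whether non-resonance is really optimal.

We answer these questions for the linear delay-differential equation itself,
in the long-delay regime \eqref{eq:adm} below, which requires $T\ge\tau$.
The capacity is the mean number of particles of a Coulomb gas on the
multipliers. In the limit, this gas depends on the arithmetic of $T/\tau$
only through the rescaled order and the rescaled detuning of a single
fraction.

The viewpoint of multipliers is taken from \cite{KoesterEig}, and their
asymptotics are an instance of the long-delay spectrum of \cite{Lichtner}.
The links between Gramians, Cauchy matrices and potential theory are known
\cite{Fisher,Antoulas,Olshevsky}. Constrained energy problems for discrete
point sets were introduced by Rakhmanov \cite{Rakhmanov}; see
\cite{Johansson} for discrete Coulomb gases and \cite{Beckermann} for
extremal rational functions, which is the closest work in method. The
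additional difficulty here is that the multipliers may approach the unit
circle while winding around it more and more often. Unboundedly many
resonances then have to be controlled at once.

Section~\ref{sec:model} describes the model, and section~\ref{sec:results}
states the results. Section~\ref{sec:modes} replaces the delay equation by
finitely many modes, and section~\ref{sec:calc} computes their capacity.
The gaps are analyzed in section~\ref{sec:gaps}, and
section~\ref{sec:disc} discusses the scope of the results. The technical
estimates are proved in the appendix.

\section{The time-delay reservoir}\label{sec:model}

\subsection{Input, reservoir and readout}

We use the setup of \cite{Stelzer}, where $T$ is called $\tau'$. The inputs
$u(k)$, $k\in\mathbb Z$, are i.i.d.\ with mean $0$ and variance $1$. There
are $N$ virtual nodes, and $\theta=T/N$. The $T$-periodic mask $\mathcal M$
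equals $w_n$ on $[(n-1)\theta,n\theta)$, where $|w_n|\le1$. In a
\emph{random mask} the $w_n$ are independent and uniform on $[-1,1]$. The
reservoir state is the stationary solution of
\begin{equation}\label{eq:dde}
\dot x(t)=-x(t)+f[x(t-\tau)+\gamma J(t)],\qquad
J(t)=\mathcal M(t)\,u(\lfloor t/T\rfloor).
\end{equation}
Except in Corollary~\ref{cor:nonlinear}, we take $f(x)=\alpha x$ with
$0<\alpha<1$. The readout uses $X=(x(n\theta))_{n=1}^N$, and the memory
capacity for a given mask is
\begin{equation}\label{eq:MC}
\MC=\sum_{d\ge0}\Big(1-\min_{W,W_0}\big\{\mathrm E[(WX+W_0-u(-d))^2]
+\sigma^2|W|^2\big\}\Big).
\end{equation}
The term with $\sigma>0$ represents independent readout noise of variance
$\sigma^2$ at each node, or equivalently Tikhonov regularization.

\subsection{Scales}

Put $\eps=\log(1/\alpha)$, $\rho=T/(\tau+1)$ and
\begin{equation}\label{eq:scales}
R=\frac1{\rho\eps},\qquad K=\frac{(\tau+1)\sqrt\eps}{2\pi},\qquad
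L=\log\frac{\gamma\sqrt K}{\sigma},\qquad \Lambda=\frac K{LR}.
\end{equation}
Here $R$ is the decay time in clock cycles, $K$ is the order of the number
of slow modes, and $L$ is the logarithmic precision. An input stays above
the noise for about $LR$ cycles, so $\Lambda$ is the number of slow modes
available per input.

We call a sequence of parameter sets \emph{admissible} if, for some
constants $c,C>0$,
\begin{equation}\label{eq:adm}
\begin{gathered}
\tau\to\infty,\qquad \tau\le T\le C\tau,\qquad \eps\le C,\qquad
N\le\tau^C,\\
\theta\sqrt\eps\to0,\qquad L\ge c\log\tau,\qquad \Lambda\ge c .
\end{gathered}
\end{equation}
All limits refer to such a sequence, and $c,C$ may change from line to
line. Note that $c\le R\le C\tau$, $K\le C\tau$ and $K/R\to\infty$. The
parameters $\gamma$ and $\sigma$ may stay fixed. One may then fix $\alpha$
and let $\theta\to0$, or fix $\theta$ and let $\alpha\to1$ with
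$\eps\ge c(\log\tau/\tau)^{2/3}$.

\section{Effect of resonances between delay and clock cycle}
\label{sec:results}

For integers $a$ and $b\ge1$, define the rescaled order and detuning
\begin{equation}\label{eq:BD}
B_{a,b}=\frac bR,\qquad
D_{a,b}=\sqrt\eps\,\big(bT-a(\tau+1)\big)=2\pi K(b\rho-a),
\end{equation}
and let $\kappa=\min_{a,b}\max(B_{a,b},|D_{a,b}|)$. A sequence is
\emph{non-resonant} if $\kappa\to\infty$. It is \emph{resonant of type}
$(B,D)\in[0,\infty)\times\mathbb R$ if $(B_{a,b},D_{a,b})\to(B,D)$ for some
coprime $a,b$, which may vary along the sequence. We call an admissible
sequence \emph{convergent} if one of these two cases holds,
$\eps\to\eps_0\ge0$, and $\Lambda\to\Lambda_0\in(0,\infty]$. Every
admissible sequence has a convergent subsequence. If $B=0$, then
$\eps_0=0$.

The limit is described by
\[
\phi(y)=1+\frac{\log(1+i\sqrt{\eps_0}\,y)-i\sqrt{\eps_0}\,y}{\eps_0},\qquad
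r=\Re\phi,\qquad \psi(y)=Dy-B\Im\phi(y),
\]
where $\phi(y)=1+y^2/2$ if $\eps_0=0$. The function $r$ is even and
increases from $1$ to $\infty$ with $|y|$. For a measure $\nu$ on
$\mathbb R$, of mass $|\nu|$, put
\begin{equation}\label{eq:El}
\E_l(\nu)=\int_0^\infty\Big|\int_{r(y)>s}
e^{-|l|B(r(y)-s)+il\psi(y)}\dd\nu(y)\Big|^2\dd s .
\end{equation}
Let $\E=\sum_{l\in\mathbb Z}\E_l$ in the resonant case. In the non-resonant
case let $\E=\E_0$, which does not involve $B$ or $D$. Define
\begin{equation}\label{eq:F}
F(t)=\sup\{2t|\nu|-\E(\nu):\ 0\le\nu\le\Lambda_0\dd y\},
\end{equation}
where $\nu$ is finite with compact support, and the upper constraint is
void if $\Lambda_0=\infty$.

The range $s<1$ contributes exactly $|\nu|^2$ to $\E_0$, and the rest of
$\E$ is convex. So the least energy at a given mass is a strongly convex
function of that mass. Hence $F$ is finite, convex and differentiable, and
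the masses along any maximizing sequence converge to $F'(t)/2$. We set
\[
m=F'(1)/2 .
\]

\begin{theorem}[Resonance law]\label{thm:law}
For a convergent sequence and random masks,
\[
\frac{\MC}{LR}\longrightarrow m\qquad\text{in probability.}
\]
If in addition $\log(\theta\sqrt\eps)=o(L)$, then
$\limsup\MC/(LR)\le m$ for every sequence of masks with $|w_n|\le1$.
\end{theorem}

Under the additional condition, therefore, no choice of mask can fill a gap.

\begin{theorem}[Non-resonance is necessary and sufficient]\label{thm:max}
For a convergent non-resonant sequence $m=m_0$, where $m_0=1$ if
$\Lambda_0=\infty$, and otherwise
\begin{equation}\label{eq:plateau}
m_0=2\Lambda_0y_*,\qquad \Lambda_0\int_{-y_*}^{y_*}r(y)\dd y=1 .
\end{equation}
With the same $\eps_0$ and $\Lambda_0$, every resonant type has $m<m_0$,
and type $(0,0)$ has $m=0$. Every admissible sequence can be made
non-resonant by increasing $T$ by $o(\tau)$.
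\end{theorem}

Thus the fraction $a/b$ causes a gap exactly when $b=O(R)$ and
$|bT-a(\tau+1)|=O(\eps^{-1/2})$. The term $\tau+1$ is the drift proposed in
\cite{Stelzer}. For $\tau=80$ and $a/b=3/2$, zero detuning means
$T/\tau\approx1.519$, and the resonant example in that paper has
$T/\tau=1.52$.

For the explicit formulas, let $g(z,z')=\log|(1-z\overline{z'})/(z-z')|$ be
the Green function of the unit disc. The Green capacity $\capa$ of a set is
the reciprocal of the infimum of $\iint g$ over compactly supported
probability measures on it. Put $\zeta(y)=\exp(iDy-B\phi(y))$.

\begin{theorem}[Shape and depth of the gaps]\label{thm:shape}\
\begin{itemize}
\item[(a)] Let $B=0$, $D\neq0$ and $P=2\pi/|D|$. Then
\[
m=\int_0^P\max\Big\{\sum_{j\in\mathbb Z}q_j:\ 0\le q_j\le\Lambda_0,\
P\sum_{j}q_j\,r(y+jP)\le1\Big\}\dd y .
\]
For $\Lambda_0=\infty$ this is
\[
m=\xi\arctan(1/\xi),\qquad \xi=\sqrt2\,|D|/\pi .
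\]
\item[(b)] Let $B>0$ and $\Lambda_0=\infty$. Then
$m=B\capa\zeta(\mathbb R)$. If also $\eps_0=D=0$, then
\[
m=\frac{2B}\pi\,\frac{\mathsf K(e^{-B})}{\mathsf K(\sqrt{1-e^{-2B}})},
\]
where $\mathsf K$ is the complete elliptic integral of the first kind as a
function of the modulus.
\item[(c)] Consider an admissible sequence with fixed $\alpha$, with
$L=o(\tau)$ and with random masks. In probability,
\[
\frac{\MC}L\to
\begin{cases}
1/\arcosh(1/\alpha)&\text{if }T=\tau,\\
1/\log(1/\alpha)&\text{if }T-\tau\to\infty\text{ and }T/\tau\to1 .
\end{cases}
\]
\end{itemize}
\end{theorem}

By (a), as $\alpha\to1$ all resonances of order $b=o(R)$ have the same
shape as a function of $D$. Part (c) gives the limiting gain from detuning
the classical design. It is about $4.4$ for $\alpha=0.9$.

At fixed $\alpha$ the scale $R$ is bounded, so every fixed irrational
$\rho$ is non-resonant. This changes when $\alpha$ may approach $1$. Write
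$\|b\rho\|$ for the distance from $b\rho$ to the nearest integer.

\begin{theorem}[Ratios that are never resonant]\label{thm:arith}
Fix $\rho\ge1$. All admissible sequences with $T=\rho(\tau+1)$ are
non-resonant if and only if
\begin{equation}\label{eq:dioph}
b\log b\;\|b\rho\|\to\infty\qquad(b\to\infty).
\end{equation}
This holds for the golden ratio and every other quadratic irrational. For
almost every $\rho$, there is a convergent sequence of type $(0,0)$ with
$T=\rho(\tau+1)$ and fixed $\gamma,\sigma$.
\end{theorem}

The last statement is a quantitative form of the small-signal principle of
\cite{KoesterMMF}.

\begin{corollary}[Weakly driven nonlinear nodes]\label{cor:nonlinear}
Consider an admissible sequence with $|u(k)|\le C$ and
$N\gamma^2\le\eps^3\sigma$. Let $f(0)=0$, $f'(0)=\alpha$, and $|f''|\le C$
on a fixed neighborhood of $0$. Then, for large $\tau$, the small
stationary solution of \eqref{eq:dde} exists, and its memory capacity
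differs from that of the linear reservoir by $O(1)$. In particular,
Theorem~\ref{thm:law} and its consequences apply to it.
\end{corollary}

\section{Approximation by a network of modes}\label{sec:modes}

Fix a convergent sequence and numbers $\delta\in(0,1)$ and $Y>0$, on which
constants may depend. We discard the most recent $\delta LR$ inputs and
keep the modes with indices in $\mathcal K=\{k\in\mathbb Z:|k|\le YK\}$.
Put $y_k=k/K$. Let $\lambda_k$ be the roots of
$\chi(\lambda)=\lambda+1-\alpha e^{-\lambda\tau}$, labeled as in
Appendix~\ref{app:modes}, and let $\mu_k=e^{\lambda_kT}$. For a positive
semidefinite matrix write $\mathcal C(\Gamma)=\tr\Gamma(1+\Gamma)^{-1}$.

\begin{lemma}\label{lem:modes}\
\begin{itemize}
\item[(a)] There are functions $\tilde\phi\to\phi$ in $C^1[-Y,Y]$, with
$\tilde\phi(-y)=\overline{\tilde\phi(y)}$, such that for $k\in\mathcal K$
\[
\mu_k=e^{-r_k/R+i\vartheta_k},\qquad r_k=\Re\tilde\phi(y_k),\qquad
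\vartheta_k=2\pi k\rho-\Im\tilde\phi(y_k)/R .
\]
\item[(b)] Put
\begin{gather*}
v_k=\frac1{N\theta^2}\Big|\int_0^T\mathcal M(t)e^{-\lambda_kt}\dd t\Big|^2,
\qquad s_k=\frac RK\,v_k\,e^{2L(1-\delta r_k)},\\
\Gamma_{jk}=\frac{\sqrt{s_js_k(1-|\mu_j|^2)(1-|\mu_k|^2)}}
{1-\mu_j\bar\mu_k},\qquad j,k\in\mathcal K .
\end{gather*}
If $Y$ is large enough, depending on $\delta$, then uniformly in the mask
\begin{equation}\label{eq:sandwich}
\mathcal C(c\Gamma)-o(1)\le\MC\le\mathcal C(C\Gamma)+\delta LR+O(1).
\end{equation}
\item[(c)] For random masks, $\mathrm E[v_k+\log^-v_k]\le C$, where
$\log^-v=\max(0,-\log v)$. For every mask,
$K^{-1}\sum_{k\in\mathcal K} v_k\le C/(\theta\sqrt\eps)$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:modes}. We note that the eigenvalues of
$\Gamma$ increase with the $s_k$. Indeed, they are those of
$\Gamma_1^{1/2}\operatorname{diag}(s_k)\Gamma_1^{1/2}$, where $\Gamma_1$ is
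the matrix with all $s_k=1$.

\section{Calculation of the memory capacity}\label{sec:calc}

Let $Z(t)=\det(1+e^{2(t-1)L}\Gamma)$ and $g_{jk}=g(\mu_j,\mu_k)$. Expansion
in principal minors and Cauchy's determinant formula give
\begin{equation}\label{eq:gas}
Z(t)=\sum_{S\subset\mathcal K}\ \prod_{k\in S}
\Big(\frac RK\,v_k\,e^{2L(t-\delta r_k)}\Big)
\exp\Big(-\sum_{j,k\in S,\ j\ne k}g_{jk}\Big).
\end{equation}
This is the partition function of a Coulomb gas. The function $\log Z$ is
convex, and
\begin{equation}\label{eq:deriv}
(\log Z)'(t)=2L\,\mathcal C(e^{2(t-1)L}\Gamma).
\end{equation}
Define
\[
F_{Y,\delta}(t)=\sup\Big\{2\int(t-\delta r)\dd\nu-\E(\nu):\
0\le\nu\le\Lambda_0\dd y\text{ on }[-Y,Y]\Big\}.
\]
It is convex and differentiable for the same reason as $F$.

\begin{proposition}\label{prop:gas}
Let $v_k>0$ be any weights with
\begin{equation}\label{eq:weights}
K^{-1}\sum_k v_k\le e^{o(L)},\qquad K^{-1}\sum_k\log^-v_k=o(L).
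\end{equation}
Then $\log Z(t)/(L^2R)\to F_{Y,\delta}(t)$ for every $t$.
\end{proposition}

We prove this in steps (i)--(iii) and deduce Theorem~\ref{thm:law} in
step (iv).

\paragraph{(i) Decomposition of the interaction.}
Let
\[
\mathsf P(x,\vartheta)=\sum_{l\in\mathbb Z}e^{-|l|x+il\vartheta}
=\frac{\sinh x}{\cosh x-\cos\vartheta}>0\qquad(x>0).
\]
Direct integration gives
\begin{equation}\label{eq:poisson}
\begin{split}
g_{jk}&=\frac12\log
\frac{\cosh((r_j+r_k)/R)-\cos(\vartheta_j-\vartheta_k)}
{\cosh((r_j-r_k)/R)-\cos(\vartheta_j-\vartheta_k)}\\
&=\frac1R\int_0^{\min(r_j,r_k)}
\mathsf P\Big(\frac{r_j+r_k-2s}R,\vartheta_j-\vartheta_k\Big)\dd s .
\end{split}
\end{equation}
For $0<\eta<1/2$, define $g^\eta_{jk}$ by lowering the upper limit of the
integral by $\eta$. Then $0\le g^\eta_{jk}\le g_{jk}$ and
$g^\eta_{kk}\le C_\eta$. For weights $p_k\ge0$ we have
\begin{equation}\label{eq:Il}
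\begin{gathered}
\frac1{L^2R}\sum_{j,k}p_jp_kg^\eta_{jk}=\sum_{l\in\mathbb Z}I_l(p),\\
I_l(p)=\int_0^\infty\Big|\frac1{LR}\sum_{k:\,r_k>s+\eta}
p_ke^{-|l|(r_k-s)/R+il\vartheta_k}\Big|^2\dd s .
\end{gathered}
\end{equation}

Let $\E_l^\eta$ be \eqref{eq:El} with the inner integral restricted to
$r>s+\eta$. Shifting $s$ by $\eta$ shows that $\E_l^\eta\uparrow\E_l$ as
$\eta\downarrow0$. Suppose that the measures
$\nu_p=(LR)^{-1}\sum p_k\delta_{y_k}$ converge weakly to $\nu$. Then
\begin{equation}\label{eq:termwise}
I_0(p)\to\E_0^\eta(\nu),\qquad\text{and in the resonant case}\quad
I_{jb}(p)\to\E_j^\eta(\nu)\quad(j\in\mathbb Z).
\end{equation}
To see this, note that
\begin{equation}\label{eq:phase}
b\vartheta_k\equiv D_{a,b}\,y_k-B_{a,b}\Im\tilde\phi(y_k)\pmod{2\pi}.
\end{equation}
So each term in \eqref{eq:termwise} is the integral against
$\nu_p\otimes\nu_p$ of a continuous kernel, and these kernels converge
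uniformly.

\paragraph{(ii) Upper bound.}
Let $\bar v=\max(1,K^{-1}\sum v_k)$. Since
$\sum_S\prod_{k\in S}Rv_k/(K\bar v)\le e^R$, formula \eqref{eq:gas} gives
$\log Z(t)\le R+\max_S\Theta(S)$, where
\[
\Theta(S)=2L\sum_{k\in S}(t-\delta r_k)+|S|\log\bar v
-\sum_{j,k\in S,\ j\ne k}g_{jk}.
\]
Let $p$ be the indicator of a maximizing set $S$. By \eqref{eq:Il} and the
bound on $g^\eta_{kk}$,
\[
0\le\frac{\Theta(S)}{L^2R}\le
2\int(t-\delta r)\dd\nu_p+o(|\nu_p|)-\sum_lI_l(p).
\]
As $I_0(p)\ge|\nu_p|^2/4$, the masses are bounded. Take a subsequence that
realizes the upper limit of $\log Z(t)/(L^2R)$ and along which
$\nu_p\to\nu$. The $y_k$ have spacing $1/K$, so $\nu\le\Lambda_0\dd y$.
Keep finitely many of the terms \eqref{eq:termwise} and drop all other
$I_l$, which are nonnegative. Pass to the limit, let $\eta\to0$, and then
increase the number of terms kept. This gives
$\limsup\log Z(t)/(L^2R)\le F_{Y,\delta}(t)$.

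For type $(0,0)$ we have $\E(\nu)=\infty$ unless $\nu=0$, so
$F_{Y,\delta}=0$. Since $Z\ge1$, this case is complete.

\paragraph{(iii) Lower bound.}
Exclude type $(0,0)$. Call $q\ge0$ a \emph{test density} if it is $C^1$,
has compact support in $(-Y,Y)\setminus\{0\}$, and satisfies
$\max q<\Lambda_0$. The next lemma is proved in Appendix~\ref{app:energy}.

\begin{lemma}\label{lem:energy}\
\begin{itemize}
\item[(a)] The supremum defining $F_{Y,\delta}$ may be restricted to
$\nu=q\dd y$ with test densities $q$.
\item[(b)] Let $q$ be a test density and $p_k=q(y_k)/\Lambda$. After
setting $o(K)$ suitable $p_k$ to zero,
\[
\limsup\frac1{L^2R}\sum_{j\ne k}p_jp_kg_{jk}\le\E(q\dd y),
\]
where terms with $p_jp_k=0$ are omitted.
\end{itemize}
\end{lemma}

Take $p_k$ as in (b). Eventually $p_k\le1$. Form a random set $S$ by
including each $k$ independently with probability $p_k$. Jensen's
inequality bounds $\log Z$ from below by the mean logarithm of the term of
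$S$ in \eqref{eq:gas} plus the entropy of $S$. The entropy is at least
$\sum p_k\log(1/p_k)$, and $R\Lambda/K=1/L$. Hence
\[
\log Z(t)\ge\sum_kp_k\big[2L(t-\delta r_k)+\log v_k-\log(Lq(y_k))\big]
-\sum_{j\neq k}p_jp_kg_{jk}.
\]
We have $p_k\le CLR/K$. By \eqref{eq:weights}, the two logarithms therefore
contribute at least $-o(L^2R)$. Thus
\[
\liminf\frac{\log Z(t)}{L^2R}\ge2\int(t-\delta r)q\dd y-\E(q\dd y).
\]
Lemma~\ref{lem:energy}(a) completes the proof of
Proposition~\ref{prop:gas}. \qed

\paragraph{(iv) Proof of Theorem~\ref{thm:law}.}
If differentiable convex functions converge pointwise to a differentiable
function, their derivatives converge locally uniformly
\cite[Theorem~25.7]{Rockafellar}. Apply this to \eqref{eq:deriv} at
$t=1+O(1/L)$. Under \eqref{eq:weights} we obtain
\[
\mathcal C(c\Gamma)/(LR)\to F'_{Y,\delta}(1)/2
\qquad\text{for every constant }c>0 .
\]
For random masks, Lemma~\ref{lem:modes}(c) and Markov's inequality give
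$K^{-1}\sum(v_k+\log^-v_k)\le\sqrt L$ with probability tending to one. The
convergence is uniform on this event, because it holds for every sequence
of weights satisfying \eqref{eq:weights}. By \eqref{eq:sandwich},
$\MC/(LR)$ is then within $\delta+o(1)$ of $F'_{Y,\delta}(1)/2$.

Now let $\delta\to0$ and $Y\to\infty$. We have $F_{Y,\delta}\le F$, and
testing with a fixed compactly supported $\nu$ shows $F_{Y,\delta}\to F$.
Hence $F'_{Y,\delta}(1)/2\to m$, which proves the first statement.

For arbitrary masks replace $v_k$ by $v_k+1$. This increases
$\mathcal C(C\Gamma)$. If $\log(\theta\sqrt\eps)=o(L)$, the new weights
satisfy \eqref{eq:weights} by Lemma~\ref{lem:modes}(c). The upper bound in
\eqref{eq:sandwich} gives the second statement. \qed

\section{Depth and shape of the memory capacity gaps}\label{sec:gaps}

We prove Theorems~\ref{thm:max}--\ref{thm:arith} in the following order.
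\begin{itemize}
\item[(i)] We solve the non-resonant problem.
\item[(ii)] We solve the problem with $B=0$.
\item[(iii)] For $B>0$ we identify $\E$ as a Green energy.
\item[(iv)] We show that every resonance causes a strict loss.
\item[(v)] We determine which ratios avoid resonance.
\end{itemize}

\paragraph{(i) The non-resonant value.}
We have $\E_0(\nu)=\int_0^\infty\nu(r>s)^2\dd s$. If $\Lambda_0=\infty$,
the best measure of given mass sits at $y=0$ and has energy $|\nu|^2$, so
$m_0=1$. Otherwise, among measures of a given mass, the one with density
$\Lambda_0$ on a centered interval minimizes $\nu(r>s)$ for all $s$ at
once. The derivative of its energy with respect to its mass is
$2\int_0^\infty\nu(r>s)\dd s=2\int r\dd\nu$. Hence the maximizer at $t=1$
is $\nu_0=\Lambda_01_{[-y_*,y_*]}\dd y$ with $\int r\dd\nu_0=1$. This
proves \eqref{eq:plateau}.

For later use, let $\Lambda_0<\infty$ and $r_*=r(y_*)$. Every
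$0\le\nu\le\Lambda_0\dd y$ with $\int r\dd\nu\le1$ satisfies
\begin{equation}\label{eq:bathtub}
\int|r-r_*|\dd|\nu-\nu_0|=\int(r-r_*)\dd(\nu-\nu_0)\le r_*(m_0-|\nu|),
\end{equation}
where the first integral is taken against the variation measure of
$\nu-\nu_0$.

\paragraph{(ii) Resonances of low order.}
Let $B=0$ and $D\neq0$, so that $r=1+y^2/2$ and $\psi=Dy$. By Parseval's
identity, a positive measure of finite energy has a density $q\in L^2$.
With $q_j=q(y+jP)$,
\begin{equation}\label{eq:fibre}
\E(q\dd y)=P\int_0^P\!\int_0^\infty
\Big(\sum_{j:\,r(y+jP)>s}q_j\Big)^2\dd s\dd y .
\end{equation}
The problem \eqref{eq:F} thus splits into one problem for each $y$. As in
(i), it is optimal to fill the $q_j$ up to $\Lambda_0$ in the order of
increasing $r(y+jP)$, until
\begin{equation}\label{eq:budget}
P\sum_jq_j\,r(y+jP)=1 .
\end{equation}
The same rule solves the linear program in Theorem~\ref{thm:shape}(a). For
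$\Lambda_0=\infty$ it gives $q=1/(Pr)$ on $[-P/2,P/2]$ and $q=0$ elsewhere.
Then
\[
m=\frac1P\int_{-P/2}^{P/2}\frac{\dd y}{1+y^2/2}=\xi\arctan(1/\xi).
\]

\paragraph{(iii) The Green energy.}
Let $B>0$. Apply \eqref{eq:poisson} and the expansion \eqref{eq:Il} to the
points $\zeta(y)=e^{-Br(y)+i\psi(y)}$, and let $\eta\downarrow0$. Monotone
convergence on both sides yields
\begin{equation}\label{eq:green}
\E(\nu)=\frac1B\iint g(\zeta(y),\zeta(y'))\dd\nu(y)\dd\nu(y').
\end{equation}
For $\Lambda_0=\infty$, homogeneity gives
\begin{equation}\label{eq:homog}
1/m=\inf\{\E(\nu):|\nu|=1\},
\end{equation}
so $m=B\capa\zeta(\mathbb R)$. If $\eps_0=D=0$, then
$\zeta(\mathbb R)=(0,e^{-B}]$. The reciprocal Green capacity of $[0,x]$ is
the modulus $\frac\pi2\mathsf K(\sqrt{1-x^2})/\mathsf K(x)$ of the
Gr\"otzsch ring \cite[Chapter~II]{Lehto}. This proves
Theorem~\ref{thm:shape}(b).

In part (c) we have $\Lambda_0=\infty$ and $R\to1/\eps$. For $T=\tau$ take
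$a=b=1$. The type is $(\eps,-\sqrt\eps)$, and
$\zeta(y)=\alpha/(1+i\sqrt\eps\,y)$ traces the circle with diameter
$[0,\alpha]$, except for the point $0$. An automorphism of the disc maps
this circle to $|z|=x$, where $2x/(1+x^2)=\alpha$. Its capacity is
$1/\log(1/x)=1/\arcosh(1/\alpha)$. If instead $T-\tau\to\infty$ and
$T/\tau\to1$, then $\min_a|D_{a,b}|\to\infty$ for every fixed $b$. The
sequence is then non-resonant and $m=1$. Theorem~\ref{thm:law} gives (c).

\paragraph{(iv) Every resonance lowers the capacity.}
For type $(0,0)$ we have $F=0$ and $m=0$. Three cases remain.

\emph{The case $\Lambda_0=\infty$.} Formula \eqref{eq:homog} holds for all
$B\ge0$ and gives $m\le1$. If $m=1$, there are probability measures with
$\E(\nu)\to1$. For these, $\int_1^\infty\nu(r>s)^2\dd s\to0$ and
$\E_1(\nu)\to0$. The first limit says that $\nu$ concentrates at $0$. By
Fatou's lemma $\liminf\E_1(\nu)\ge\int_0^1e^{-2B(1-s)}\dd s>0$, a
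contradiction.

\emph{The case $\Lambda_0<\infty$, $B=0$.} By \eqref{eq:budget} the
maximizer has $\int r\dd\nu=1$. By \eqref{eq:bathtub}, $m\le m_0$, with
equality only if $\nu=\nu_0$. In that event \eqref{eq:budget} would make
\[
\sum_{j:\,|y+jP|\le y_*}r(y+jP)
\]
a positive constant almost everywhere. But on an interval where the set of
indices is constant, this sum is either zero or strictly convex.

\emph{The case $\Lambda_0<\infty$, $B>0$.} The energy is weakly lower
semicontinuous, so \eqref{eq:F} with $t=1$, restricted to $[-Y,Y]$, has a
maximizer $\nu_Y$. We have $|\nu_Y|\to m$ as $Y\to\infty$. Consider the
potential
\[
U_Y(z)=\frac1B\int g(z,\zeta(y))\dd\nu_Y(y).
\]
It is continuous on the closed disc. Indeed, $\nu_Y$ has a bounded density
and $\zeta$ is analytic and nonconstant, so the logarithmic singularities
are uniformly integrable. Removing mass cannot improve $\nu_Y$, so
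$U_Y\le1$ on $\zeta(\operatorname{supp}\nu_Y)$. Off this set $U_Y$ is
harmonic, and it vanishes on the unit circle. Hence $U_Y\le1$ everywhere.
In particular $\int r\dd\nu_Y=U_Y(0)\le1$, and \eqref{eq:bathtub} gives
$m\le m_0$.

Suppose that $m=m_0$. By \eqref{eq:bathtub}, the densities of $\nu_Y$
converge to that of $\nu_0$ almost everywhere along a subsequence. By
Fatou's lemma, the potential $U_0$ of $\nu_0$ satisfies $U_0\le1=U_0(0)$.
It is harmonic near $0$, so it is constant there. The expansion
\[
g(z,\zeta)=-\log|\zeta|+\Re\sum_{l\ge1}\frac{z^l}l(\zeta^{-l}-\bar\zeta^l)
\]
then shows that
\begin{equation}\label{eq:moments}
\int_{-y_*}^{y_*}\zeta(y)^{-l}\dd y
=\int_{-y_*}^{y_*}\overline{\zeta(y)}^{\,l}\dd y\qquad(l\ge1).
\end{equation}
The right side tends to $0$. On the left, $|\zeta|^{-1}$ is maximal only at
the two endpoints, and $\zeta(-y)=\overline{\zeta(y)}$. Put
$\beta=B\phi'(y_*)-iD$, so that $\Re\beta>0$. Integration by parts near the
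endpoints shows that the left side equals
\[
\frac{2e^{lBr_*}}{l}\Big(\Re\frac{e^{-il\psi(y_*)}}{\beta}+O(1/l)\Big).
\]
Choose $l\to\infty$ with $e^{il\psi(y_*)}\to1$. The left side of
\eqref{eq:moments} then diverges, a contradiction. Thus $m<m_0$.

\paragraph{(v) Avoiding resonance.}
Let $M\ge1$ and $0<\ell\le1$. Among the ratios in $[\rho,\rho+\ell]$, those
with $\kappa\le M$ have measure at most
\[
\sum_{1\le b\le MR}(b\ell+2)\frac{M}{\pi Kb}\le M^2\frac RK ,
\]
provided $M\le K$. Since $R/K\to0$, we can let $M\to\infty$ and $\ell\to0$
so slowly that this is less than $\ell$. This completes the proof of
Theorem~\ref{thm:max}.

Now fix $\rho$ and assume \eqref{eq:dioph}, so that $\rho$ is irrational.
If $\kappa$ is bounded along a subsequence, there are $b\le CR$ with
$K\|b\rho\|\le C$. Since $K\to\infty$, we have $b\to\infty$. However,
\[
b\log b\,\|b\rho\|\le\frac{CR\log\tau}K\le\frac{C}{\Lambda}\le C,
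\]
which contradicts \eqref{eq:dioph}.

Conversely, suppose that $e_b=b\log b\,\|b\rho\|$ is bounded along some
sequence $b\to\infty$. Fix $\gamma$ and $\sigma$. Choose $R\ge b$ and
$K=R\log R$, which determines $\eps$ and $\tau$, and let $N=\lceil T\rceil$.
Then $L\sim\frac12\log R$, $\log\tau\sim\frac32\log R$ and $\Lambda\to2$,
so the sequence is admissible. For the integer $a$ nearest to $b\rho$,
\[
B_{a,b}=\frac bR,\qquad |D_{a,b}|=2\pi e_b\frac{R\log R}{b\log b}.
\]
Cancelling a common factor of $a$ and $b$ only decreases these numbers. The
choice $R=b$ keeps $\kappa$ bounded. If $e_b\to0$, letting $R/b\to\infty$
slowly gives type $(0,0)$.

By Khinchin's theorem \cite{Khinchin}, almost every $\rho$ satisfies
$\|b\rho\|<1/(b\log b\log\log b)$ infinitely often, because the right side
is decreasing and not summable. Quadratic irrationals satisfy
$b\|b\rho\|\ge c$. This proves Theorem~\ref{thm:arith}. \qed

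\paragraph{Interpretation.}
The following picture is not used in the proofs. In each round trip a
signal is delayed by $\tau+1$ on average and is smoothed by the node. After
one decay time it has spread over a width of order $\eps^{-1/2}$. Inputs
that are $b$ cycles apart leave copies of the same mask, displaced by
$bT-a(\tau+1)$. The readout confuses the copies if this displacement is
within the width, which means $D=O(1)$, and if their amplitudes are
comparable, which means $B=O(1)$.

\section{Discussion}\label{sec:disc}

In the regime \eqref{eq:adm}, Theorem~\ref{thm:law} describes all limit
points of the normalized memory capacity of the linear delay reservoir with
a random mask. In this regime, Theorem~\ref{thm:max} proves the optimality
of non-resonant clock cycles asserted in \cite{Stelzer}, together with its
converse. The resulting design rule is to make $\kappa$ large. The ratio
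$T/(\tau+1)=(1+\sqrt5)/2$ achieves this for all admissible gains and noise
levels. A quadratic irrational closer to $1$ does so as well and has a
larger $R$.

The results are asymptotic and give no error bound at a particular delay.
They do not cover $T<\tau$, noise inside the loop, or the limit in which
both $\alpha$ and $\theta$ stay fixed. For nonlinear nodes they require weak
input, and the strongly driven case remains open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Derivation of the network of modes}\label{app:modes}

This appendix proves Lemma~\ref{lem:modes}.

\subsubsection{A perturbation bound}

For an operator $A$ from a Hilbert space to $\mathbb C^N$, let
$Q(A)=A^*A(1+A^*A)^{-1}$. For two such operators,
\[
Q(A)-Q(A_1)=(1+A^*A)^{-1}\big[A^*(A-A_1)+(A-A_1)^*A_1\big]
(1+A_1^*A_1)^{-1}.
\]
The operator norm of $A(1+A^*A)^{-1}$ is at most $1/2$. Hence the trace norm
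and the Hilbert--Schmidt norm satisfy
\begin{equation}\label{eq:lip}
\|Q(A)-Q(A_1)\|_{\rm tr}\le\|A-A_1\|_{\rm tr}\le\sqrt N\,\|A-A_1\|_{\rm HS}.
\end{equation}
Define $Az=\operatorname{cov}(X,z)/\sigma$ for square integrable targets
$z$. Solving the regression in \eqref{eq:MC} gives
\begin{equation}\label{eq:MCQ}
\MC=\sum_{d\ge0}\langle u(-d),Q(A)u(-d)\rangle .
\end{equation}
For the linear reservoir this is the trace formula $\MC=\tr Q(H/\sigma)$,
compare \cite{KoesterMMF}, with
\[
H_{nd}=\alpha\gamma\int_0^TG(dT+n\theta-t)\mathcal M(t)\dd t .
\]
Here $G$ is the fundamental solution. It vanishes for negative times and
has Laplace transform $1/\chi$. The method of steps shows $G\ge0$, and
$\int G=1/(1-\alpha)$.

\subsubsection{The characteristic roots}

The roots are $\lambda_k=-1+W_k(\alpha\tau e^\tau)/\tau$, $k\in\mathbb Z$,
where $W_k$ are the branches of the Lambert function \cite{Corless}.
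Equivalently, $\lambda_k$ is the unique solution of
\begin{equation}\label{eq:roots}
\tau\lambda_k+\log(1+\lambda_k)=2\pi ik-\eps
\end{equation}
with the principal logarithm. Thus $|\tau\Im\lambda_k-2\pi k|<\pi$, and
$\chi'(\lambda_k)=1+\tau(1+\lambda_k)\ne0$.

With $\lambda_k=\sqrt\eps\,z$ and $y=y_k$, equation \eqref{eq:roots} reads
\[
z=iy-\frac{\sqrt\eps}{\tau+1}\Psi(z),\qquad
\Psi(z)=1+\frac{\log(1+\sqrt\eps\,z)-\sqrt\eps\,z}\eps .
\]
The functions $\Psi$ are holomorphic and converge uniformly on a fixed
neighborhood of $i[-Y,Y]$. The contraction principle gives a solution
$z(y)=iy+O(1/\tau)$ in $C^1[-Y,Y]$. Part (a) follows with
$\tilde\phi(y)=\Psi(z(y))$. For $k\in\mathcal K$ we also obtain
\begin{equation}\label{eq:rootbounds}
\lambda_k=\frac{2\pi ik}{\tau+1}+O(1/\tau),\qquad
|\lambda_k|\le C\sqrt\eps,\qquad c\tau\le|\chi'(\lambda_k)|\le C\tau .
\end{equation}

\subsubsection{The virtual nodes observe all retained modes}

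Let $V_{nk}=N^{-1/2}e^{\lambda_kn\theta}$ for $1\le n\le N$ and
$k\in\mathcal K$. We claim that the singular values of $V$ lie in $[c,C]$.
For a vector $z$ put $p(t)=\sum_kz_ke^{\lambda_kt}$, and let $\|\cdot\|_2$
be the norm of $L^2[0,T]$. Expand $\exp((\lambda_k-2\pi ik/(\tau+1))t)$ in
a power series and use Parseval's identity on intervals of length $\tau+1$.
By \eqref{eq:rootbounds},
\[
\|p\|_2\le C\sqrt\tau\,|z|,\qquad \|\dot p\|_2\le C\sqrt{\eps\tau}\,|z|.
\]
The same argument for $-\lambda_k$, followed by duality, gives
\begin{equation}\label{eq:bessel}
\sum_{k\in\mathcal K}\Big|\int_0^Te^{-\lambda_kt}\varphi(t)\dd t\Big|^2
\le C\tau\|\varphi\|_2^2\qquad(\varphi\in L^2[0,T]).
\end{equation}
The characteristic equation implies
\[
z_k\,\chi'(\lambda_k)\,e^{\lambda_k\tau}
=p(\tau)+\alpha\int_0^\tau e^{-\lambda_kt}p(t)\dd t ,
\]
as one checks for each exponential $p=e^{\lambda_jt}$. Since $T\ge\tau$, we
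can apply \eqref{eq:bessel} and the inequality
$|p(\tau)|^2\le\|p\|_2^2/\tau+2\|p\|_2\|\dot p\|_2$. This yields
\[
\tau^2|z|^2\le CK|p(\tau)|^2+C\tau\|p\|_2^2\le C\tau^{3/2}|z|\,\|p\|_2 .
\]
So $\|p\|_2\ge c\sqrt\tau\,|z|$. Finally, comparing $p$ with the step
function of its samples gives
\[
\big|\sqrt T\,|Vz|-\|p\|_2\big|\le\theta\|\dot p\|_2
\le C\theta\sqrt\eps\,\sqrt\tau\,|z|.
\]
The claim follows from $\theta\sqrt\eps\to0$.

\subsubsection{Truncation}

Let $d_0=\lceil\delta LR\rceil$. Deleting the columns $d<d_0$ of $H$ lowers
$\tr Q(H/\sigma)$ by an amount in $[0,d_0]$, by eigenvalue interlacing. For
the other columns we use the residue expansion \cite[Chapter~4]{Bellman}
\[
G(t)=\sum_{k\in\mathbb Z}\frac{e^{\lambda_kt}}{\chi'(\lambda_k)}
\qquad(t>2\tau).
\]

Let $k_0=\max\mathcal K$. All roots satisfy
$|1+\lambda|=\alpha e^{-\tau\Re\lambda}$, and $\Re\lambda_{k_0}>-1$. So
$\Re\lambda_k\ge\Re\lambda_{k_0}$ implies
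$|\Im\lambda_k|\le|\Im\lambda_{k_0}|$, and hence $|k|\le k_0$. For $k\ne0$
we also have $|e^{\lambda_k\tau}|=\alpha/|1+\lambda_k|\le\tau/|k|$ and
$|\chi'(\lambda_k)|\ge1$. The modes outside $\mathcal K$ therefore
contribute at most $C\tau^2e^{(t-2\tau)\Re\lambda_{k_0}}$ to $|G(t)|$, and
at most $C\gamma\tau^3|\mu_{k_0}|^{d-3}$ to $|H_{nd}|$. By \eqref{eq:lip},
omitting them changes the trace by at most
\[
CN\tau^3\sqrt R\;e^{L(1-\delta r(Y)+o(1))}.
\]
Since $L\ge c\log\tau$, this tends to $0$ when $\delta r(Y)$ is large
enough.

The remaining matrix, divided by $\sigma$, is
$V\operatorname{diag}(z_k)\,(\mu_k^{d})_{k\in\mathcal K,\,d\ge0}$, where
\[
z_k=\frac{\alpha\gamma\sqrt N\,\mu_k^{d_0}}{\sigma\chi'(\lambda_k)}
\int_0^T\mathcal M(t)e^{-\lambda_kt}\dd t .
\]
By the bounds on $V$, its squared singular values agree up to bounded
factors with the eigenvalues of the matrix
$\big(z_j\bar z_k/(1-\mu_j\bar\mu_k)\big)$. We have
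$\gamma^2/\sigma^2=e^{2L}/K$, $N\theta=T$, and $1-|\mu_k|^2\in[c/R,C/R]$.
Hence $|z_k|^2/(1-|\mu_k|^2)\in[cs_k,Cs_k]$. Monotonicity in the weights
gives \eqref{eq:sandwich}.

\subsubsection{The mask}

We can write $v_k=|\sum_n\beta_{kn}w_n|^2$ with
$c\le\sqrt N|\beta_{kn}|\le C$, because $|\lambda_k|\theta\to0$ and
$|\Re\lambda_k|T\le C$. So $\mathrm Ev_k\le C$ for random masks. The real
or the imaginary part of $(\beta_{kn})_n$ has Euclidean norm at least $c$.
A combination of the $w_n$ with a real unit coefficient vector has a
density bounded by $1/\sqrt2$ \cite{Ball}. Hence $\mathrm E\log^-v_k\le C$.
The bound for arbitrary masks follows from \eqref{eq:bessel} with
$\varphi=\mathcal M$. \qed

\subsection{The energy of test densities}\label{app:energy}

This appendix proves Lemma~\ref{lem:energy}. Type $(0,0)$ is excluded
throughout.

\subsubsection{Approximation}

Let $\nu\le\Lambda_0\dd y$ be a measure of finite energy on $[-Y,Y]$. In
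the non-resonant case $\E_0$ is weakly continuous, and test densities
approximate $\nu$ weakly.

In the resonant case $\nu$ has no atoms, by \eqref{eq:fibre} or
\eqref{eq:green}. Remove small neighborhoods of $0$ and $\pm Y$, and
multiply by a factor slightly less than $1$. This changes the linear term
little and does not increase the energy. It remains to show that the energy
converges under mollification. For $B=0$ this holds because
\eqref{eq:fibre} is continuous on $L^2[-Y,Y]$.

For $B>0$ split $\nu=\nu_++\nu_-$ according to the sign of $y$. Near the
support of each part, $|\zeta|$ is monotone with nonzero derivative. So
$g(\zeta(y),\zeta(y'))+\log|y-y'|$ is continuous there. Mollification does
not increase the logarithmic energy, which is translation invariant and
convex at fixed mass. Together with lower semicontinuity, this shows that
the energies of the mollified $\nu_\pm$ converge to $\E(\nu_\pm)$. Now $\E$
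is the squared $L^2$ norm, in $(l,s)$, of the inner integrals in
\eqref{eq:El}. These converge almost everywhere and their norms converge,
so they converge in norm. The same is then true for the sum of the two
parts. This proves (a).

\subsubsection{Only one fraction contributes}

Let $p_k=q(y_k)/\Lambda$, so that $\nu_p\to q\dd y$. Consider the lattice
\[
\mathcal L=\{(l/R,\ 2\pi K(l\rho-n)):\ l,n\in\mathbb Z\}.
\]
Its covolume $2\pi K/R$ tends to infinity. Hence its points in any fixed
disc eventually lie on one line. In the resonant case they are multiples of
the primitive vector $(B_{a,b},D_{a,b})$, whose limit is nonzero. In the
non-resonant case only the origin remains. In both cases the points of
$\mathcal L$ are $c$-separated.

The sum inside $I_l(p)$ has the form $K^{-1}\sum_kA_ke^{2\pi ikl\rho}$,
where
\[
A_k=q(y_k)\,1_{r_k>s+\eta}\,
\exp\big(-|l|(r_k-s)/R-il\Im\tilde\phi(y_k)/R\big).
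\]
On either side of $0$, the function $\Re\tilde\phi$ is monotone on an
interval containing that part of $\operatorname{supp}q$. So the maximum and
the total variation of $(A_k)$ are at most $C(1+|l|/R)e^{-\eta|l|/R}$.
Moreover $A_k=0$ for $s>C$. Summation by parts gives
\[
I_l(p)\le C_\eta\,e^{-\eta|l|/R}\min\big(1,(K\|l\rho\|)^{-2}\big).
\]

Associate with $l$ a point of $\mathcal L$ for which $n$ is nearest to
$l\rho$. The sum of $e^{-\eta|x_1|}\min(1,x_2^{-2})$ over the points
$(x_1,x_2)$ of a $c$-separated set outside the disc of radius $M$ is
$O_\eta(1/M)$. The boundedly many terms inside this disc are covered by
\eqref{eq:termwise}. Letting $M\to\infty$, we obtain
\begin{equation}\label{eq:far}
\limsup\frac1{L^2R}\sum_{j,k}p_jp_kg^\eta_{jk}\le\E(q\dd y).
\end{equation}
Since $g^\eta\ge0$, this stays true when some $p_k$ are set to zero.

\subsubsection{Few multipliers nearly coincide}

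From now on we consider only indices with $q(y_k)>0$. Put $h=R/K\to0$.
Place the points $(r_k,R\vartheta_k)$ on the cylinder
$\mathbb R\times(\mathbb R/2\pi R\mathbb Z)$, and let $\Delta_{jk}$ be
their distances. For each sign of $k$, their lifts to the plane are images
of points of $h\mathcal L$ under the uniformly bi-Lipschitz map
\[
(y,z)\mapsto(\Re\tilde\phi(y),\ z-\Im\tilde\phi(y)).
\]
The lattice $h\mathcal L$ has covolume $2\pi h$. Its shortest vector has a
length $\ell\in[ch,C\sqrt h]$, and the lattice lines parallel to this
vector are $2\pi h/\ell$ apart. A disc of radius $x$ thus contains at most
$(1+2x/\ell)(1+x\ell/(\pi h))$ lattice points. It follows that
\begin{equation}\label{eq:count}
\text{any disc of radius $x\le1$ on the cylinder contains at most
$C(1+x/h)$ of our points.}
\end{equation}

Call $k$ \emph{bad} if $\Delta_{jk}<h^2$ for some $j\ne k$. We show that
there are $o(K)$ bad indices. Points with indices of equal sign are
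$ch$-separated, so it suffices to count pairs $j<0<k$. Put $n=j+k$. From
$r_j=r_{k-n}$ we get $|n|\le Ch^2K=ChR$. From
$\vartheta_j=-\vartheta_{k-n}$ we then get
\[
2\vartheta_k\equiv2\pi n\rho+O(h^2/R)\pmod{2\pi}.
\]
For each $n$, this confines $R\vartheta_k$ to two short intervals. As the
$r_k$ are bounded, \eqref{eq:count} leaves at most $C/h$ values of $k$. The
number of pairs is thus at most $C(1+hR)/h=C(K/R+R)$. If $\eps_0=0$, then
$R\to\infty$ and this is $o(K)$.

If $\eps_0>0$, then $R$ is bounded. So $n=0$, and bad indices satisfy
$\vartheta_k=o(1)$ modulo $\pi$. In the non-resonant case
$K\|l\rho\|\to\infty$ for every fixed $l\ne0$. Summation by parts and
Weyl's criterion show that the $\vartheta_k$, $k\in\mathcal K$,
equidistribute, which leaves $o(K)$ bad indices. In the resonant case $b$
is bounded, and \eqref{eq:phase} gives $\psi(y_k)=o(1)$ modulo $\pi$. Since
$B>0$ and $\eps_0>0$, the function $\psi$ is analytic and nonconstant. This
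again leaves $o(K)$ indices.

We set $p_k=0$ for all bad $k$.

\subsubsection{The short-range energy}

We have $\mathsf P(x,\vartheta)\le Cx/(x^2+\vartheta^2)$ for $0<x\le C$ and
$|\vartheta|\le\pi$. Let $x_1,x_2\ge0$ be the two components of the
distance $\Delta_{jk}$. By \eqref{eq:poisson},
\[
g_{jk}-g^\eta_{jk}\le C\int_0^\eta\frac{(x_1+2s)\dd s}{(x_1+2s)^2+x_2^2}
\le C\min\Big(\log\Big(1+\frac{2\eta}{\Delta_{jk}}\Big),\
\frac\eta{\Delta_{jk}^2}\Big),
\]
with $C$ independent of $\eta$. Let $k$ not be bad. For
$h^2\le\Delta_{jk}\le1$ use the first bound and \eqref{eq:count}. For
larger distances use the second bound. Since the $r_j$ are bounded, each
range $n\le\Delta_{jk}<n+1$ contains at most $C/h$ points. This gives
\[
h\sum_{j\ne k}(g_{jk}-g^\eta_{jk})\le
Ch\log\frac1h+C\int_0^1\log\Big(1+\frac{2\eta}x\Big)\dd x+C\eta .
\]
We have $p_jp_k/(L^2R)\le Ch/K$. Summation over $k$ therefore yields
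\[
\limsup\frac1{L^2R}\sum_{j\ne k}p_jp_k(g_{jk}-g^\eta_{jk})
\le C\eta\log\frac1\eta .
\]
Adding \eqref{eq:far} and letting $\eta\to0$ proves (b). \qed

\subsection{Nonlinear activation functions}

We prove Corollary~\ref{cor:nonlinear}. Let $x_{\rm lin}$ be the solution
of the linear equation, and put $\tilde f(x)=f(x)-\alpha x$. The bounded
solutions of \eqref{eq:dde} on $\mathbb R$ are the fixed points of
\[
x\mapsto x_{\rm lin}+G*\tilde f\big(x(\cdot-\tau)+\gamma J\big).
\]
We have $\int|G|\le C/\eps$ and $|x_{\rm lin}|\le C_1\gamma/\eps$. From
$\sigma\le\gamma\sqrt K$ and $K/N\to0$ we get
$\gamma\le\eps^3\sqrt K/N=o(\eps^2)$. On the ball of radius
$2C_1\gamma/\eps$ in the supremum norm, the map is therefore a contraction
with constant $O(\gamma/\eps^2)$. Its fixed point is the small stationary
solution, and $|x-x_{\rm lin}|\le C\gamma^2/\eps^3$.

The two operators $A$ in \eqref{eq:MCQ} thus differ by at most
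$C\sqrt N\gamma^2/(\eps^3\sigma)$ in the Hilbert--Schmidt norm. By
\eqref{eq:lip}, the capacities differ by at most
$CN\gamma^2/(\eps^3\sigma)\le C$. \qed

\end{document}
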